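\documentclass[11pt,a4paper]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{claim}[thm]{Claim}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Fall}{\mathcal{F}^{m,k}_{\mathrm{all}}}
\newcommand{\Fone}{\mathcal{F}^{m,k}_{\succ}}
\newcommand{\near}{\mathcal{P}_\eta}

\title{\bf The Cost of Ties in Learning Sequential Thiele Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sequential Thiele rule fills a committee of $k$ seats greedily and is described by $k$ numbers, however many candidates there are. We ask whether the amount of data needed to learn such a rule from election outcomes is also independent of the number $m$ of candidates. The answer depends on the treatment of ties. If ties are broken by a fixed order, $\Theta(k^2)$ samples are necessary and sufficient at constant accuracy and confidence. If the rule returns all tied committees, the sample complexity is $\Theta(k^2+k\ln m)$, and it rises to $\Theta(k^2\ln(em/k))$ when the learner must itself output a sequential Thiele rule. In particular, rules for just three seats are not PAC-learnable when the number of candidates is unbounded. We also determine the optimal dependence on accuracy and confidence in each case. This closes the gap between the bounds $\Omega(k)$ and $\mathcal{O}(k^2\ln m)$ of Caragiannis and Fehrs. Our lower bounds need only polynomially many voters and target rules that are arbitrarily close to sequential proportional approval voting.
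\end{abstract}

\section{Introduction}
An organization that regularly selects committees from approval ballots may find it easier to point to good past outcomes than to spell out a voting rule. It can then try to infer the rule from these outcomes. \citet{CF22} studied this approach in the PAC learning framework. One of the families they considered is that of {\em sequential Thiele rules}. Such a rule fills $k$ seats one at a time. A voter who already approves $j-1$ elected candidates has weight $w_j$, and the next seat goes to a candidate whose supporters have the largest total weight. The best-known example is sequential proportional approval voting (PAV), with $w_j=1/j$; see \citet{LS23}.

The same $k$ weights govern elections with ten candidates and elections with a million. One would therefore hope that about $k$ examples suffice for learning, whatever the number $m$ of candidates. At constant accuracy and confidence, however, the known bounds are $\Omega(k)$ and $\mathcal{O}(k^2\ln m)$ \citep{CF22}.

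There is a reason to doubt this hope. The rule makes a sequence of decisions, but an example records only the resulting sets of winners. The order of election is lost. When there are ties, different executions can also end in the same committee, and the example does not say which of them took place. Is this loss of information responsible for the quadratic term? Can it make a rule with three parameters arbitrarily hard to learn as the number of candidates grows? We answer both questions affirmatively.

\subsection{Our contribution and techniques}
We consider the two usual treatments of ties. Either a fixed priority order resolves them, or the rule returns all committees that some resolution of the ties produces. In each case, the learner observes and has to predict the output of the rule. We also distinguish {\em proper} learners, which must return a sequential Thiele rule, from arbitrary ones. We determine the sample complexity in all four settings up to absolute constants; see Table~\ref{tab}. The model of \citet{CF22} is the bottom right entry.

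\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c}
 & arbitrary learner & proper learner\\\hline
fixed tie-breaking & $k^2$ & $k^2+k\ln(1/\epsilon)$\\
all winning committees & $k^2+k\ln m$ & $k^2\ln(em/k)+k\ln(1/\epsilon)$
\end{tabular}
\caption{An entry $X$ means that the sample complexity is $\Theta(\epsilon^{-1}(X+\ln(1/\delta)))$ for all $3\le k<m$. Here, $\epsilon$ is the permitted error and $\delta$ the permitted failure probability.}
\label{tab}
\end{table}

The quadratic term is needed even with $k+1$ candidates and a unique winning committee (Section~\ref{sec:one}). We make the rule carry out a binary search on one of its own weights. The search is recorded only in the order of election, and a single bit of it survives in the committee. The matching upper bound uses Helly's theorem to reconstruct a suitable rule from $k$ greedy decisions.

The dependence on $m$ is due entirely to ties (Section~\ref{sec:all}). Tied executions can supply, regardless of the weights, the committees that would otherwise disclose why a candidate lost. As a consequence, when all winning committees are returned and $m$ is unrestricted, the class is PAC-learnable for $k=2$ and for no larger $k$ (Section~\ref{sec:unbounded}).

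Ties also separate predicting a rule from finding one. We construct profiles in which exponentially many tied executions each exclude one small interval for a weight. The outcome is easy to predict, but a proper learner must place its own weight outside all these intervals. For $m=2^k$ and constant accuracy, prediction takes $\Theta(k^2)$ samples and proper learning takes $\Theta(k^3)$.

None of these effects relies on unusual target rules or exponentially large electorates. Our targets have strictly decreasing weights within any prescribed distance $\eta$ of those of sequential PAV, and our profiles have $\mathrm{poly}(m,1/\epsilon,1/\eta)$ votes.

\subsection{Related work}
The closest work is that of \citet{CF22}, who prove bounds of $\Omega(\epsilon^{-1}(k+\ln(1/\delta)))$ and $\mathcal{O}(\epsilon^{-1}(k^2\ln m\ln(1/\epsilon)+\ln(1/\delta)))$ for sequential Thiele rules. We know of no later improvement. Our Lemma~\ref{lem:all-erm} is a mild sharpening of their sign pattern argument. PAC learning of voting rules goes back to \citet{PZPR09}. \citet{X25} shows that the Natarajan dimension of {\em non-sequential} Thiele rules is linear in $k$ and independent of $m$. By our results, both properties fail for the greedy versions.

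Several of our techniques have precedents in learning theory. Extracting the digits of a parameter is a classical way of proving VC dimension lower bounds for neural networks \citep{KS97,BMM98}. \citet{DS14} showed that optimal multiclass learners may have to be improper, using a class in which the sample carries only an uninformative label. Lemma~\ref{lem:coupon} combines this idea with a coupon collector argument of the kind used by \citet{BHMZ20}. Our contribution here is to realize these obstacles with approval profiles. \citet{DS14} also compress samples of linear predictors through a minimum-norm point; we add side information, in the sense of \citet{LW86}, to account for the hidden order. Our improper learners come from the theorem of \citet{P26}. Lemma~\ref{lem:all-ds} combines his basis counting argument with the polynomial method of \citet{S97}; see \citet{L26} for a related bound for labels that are sequences.

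More distantly, \citet{GR17} bound the sample complexity of tuning greedy heuristics. The cost of hiding intermediate decisions has been studied for autoregressive models \citep{J25,HMM26,DMM26}.

\subsection{Roadmap}
Sections~\ref{sec:prelim} and~\ref{sec:pac} fix notation and state the results that we use from the literature. Section~\ref{sec:one} proves the first row of Table~\ref{tab} and develops our tools for constructing profiles. Section~\ref{sec:all} proves the second row. Section~\ref{sec:unbounded} deals with an unbounded number of candidates, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}
Let $\Sigma$ be a set of $m$ {\em alternatives} (candidates) and let $2\le k<m$. A {\em vote} is a non-empty proper subset of $\Sigma$, a {\em profile} is a finite multiset of votes, and a {\em committee} is a set of $k$ alternatives. We identify a sequential Thiele rule $f$ with its vector of {\em weights} $(w_1,\ldots,w_k)\in\R^k_{\ge0}$, the increments of its scoring function. For a set $S$ of fewer than $k$ alternatives and $a\notin S$, the {\em gain} of $a$ at $S$ in profile $P$ is
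\[
\Delta_f(S,a,P)=\sum_{\sigma\in P:\,a\in\sigma}w_{|\sigma\cap S|+1}.
\]
This is a linear form in the weights. A {\em run} of $f$ starts with $S=\emptyset$ and, $k$ times, adds to $S$ an alternative of maximum gain. Multiplying the weights by a positive number does not change the runs.

We write $f(P)$ for the set of committees in which some run ends, and call them {\em winning}. Given a fixed linear order $\succ$ on $\Sigma$, we write $f^\succ(P)$ for the committee obtained by always choosing the highest-ranked alternative of maximum gain. The classes of all maps $P\mapsto f(P)$ and $P\mapsto f^\succ(P)$ are denoted by $\Fall$ and $\Fone$, respectively. In our lower bound constructions, $c$ always names the highest-ranked alternative.

For $\eta>0$, let $\near$ be the set of rules with $w_1=1$ and $|w_j-1/j|\le\eta$ for all $j$. Decreasing $\eta$ if necessary, we assume that $1/\eta$ is an integer and at least $4k^2$. Then all rules in $\near$ have positive, strictly decreasing weights. We will use the linear forms
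\[
\varphi_j=j(j+1)(w_j-w_{j+1}),\qquad j\in[k-1],
\]
which all equal $1$ for sequential PAV. Since $w_j=w_1-\sum_{i<j}\varphi_i/(i(i+1))$, setting $w_1=1$ and choosing arbitrary values $\varphi_j\in[1-\eta,1+\eta]$ defines a rule in $\near$.

\section{PAC Learning Background}\label{sec:pac}
Let $\mathcal{H}$ be a class of functions from profiles to labels. A learner receives $n$ independent profiles from an unknown distribution, each labelled by an unknown target $h^*\in\mathcal{H}$, and returns a function $h$. The {\em error} of $h$ is the probability that $h(P)\neq h^*(P)$ for a fresh profile $P$. The {\em sample complexity} of $\mathcal{H}$ is the least $n$ for which some learner, for every distribution and target, has error at most $\epsilon$ with probability at least $1-\delta$. The {\em proper sample complexity} is defined in the same way for learners that always return a member of $\mathcal{H}$. Throughout, $\epsilon\le1/64$ and $\delta\le1/100$, and all hidden constants are absolute.

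\begin{defn}[Natarajan and DS dimension]
The class $\mathcal{H}$ {\em N-shatters} $P_1,\ldots,P_n$ if the set $\{(h(P_1),\ldots,h(P_n)):h\in\mathcal{H}\}$ contains a Cartesian product of $n$ two-element sets. It {\em DS-shatters} them if this set contains a {\em pseudo-cube}, that is, a finite non-empty set $V$ such that, for all $y\in V$ and $i\in[n]$, some member of $V$ differs from $y$ exactly in coordinate $i$. The largest possible values of $n$ are denoted by $D_N(\mathcal{H})$ and $D_{DS}(\mathcal{H})$.
\end{defn}

The members of a pseudo-cube that agree with a given member on some coordinates form a pseudo-cube on the remaining coordinates. By induction, a pseudo-cube on $n$ coordinates has at least $2^n$ members.

\begin{thm}[\citet{P26}]\label{thm:ds}
The sample complexity of $\mathcal{H}$ is $\mathcal{O}(\epsilon^{-1}(D_{DS}(\mathcal{H})+\ln(1/\delta)))$.
\end{thm}

\begin{thm}[\citet{EHKV89}, \citet{DSBS11}]\label{thm:nat}
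Suppose that a set of functions N-shatters $d\ge1$ points and that all these functions agree on one further point. Then every learner needs $\Omega(\epsilon^{-1}(d+\ln(1/\delta)))$ samples, even if the target belongs to this set and the distribution is supported on these $d+1$ points.
\end{thm}

\begin{thm}[\citet{BEHW89}]\label{thm:erm}
Suppose that, on any $n$ points, the functions of $\mathcal{H}$ have at most $\Pi(n)$ different patterns of agreement with the target. For $n\ge8/\epsilon$, the probability that some $h\in\mathcal{H}$ with error more than $\epsilon$ agrees with all $n$ samples is at most $2\Pi(2n)2^{-\epsilon n/2}$.
\end{thm}

\begin{thm}[\citet{W68}, \citet{A96}]\label{thm:signs}
Any $K\ge k$ linear forms in $k$ real variables realize at most $(8eK/k)^k$ sign patterns in $\{-1,0,+1\}^K$.
\end{thm}

\section{Learnability with Fixed Tie-Breaking}\label{sec:one}
We first show that the number of alternatives is irrelevant once ties are broken, and that the dependence on the committee size is quadratic.

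\begin{thm}\label{thm:one}
For $3\le k<m$, the sample complexity and the proper sample complexity of $\Fone$ are, respectively,
\[
\Theta\left(\frac{k^2+\ln(1/\delta)}{\epsilon}\right)\quad\text{and}\quad
\Theta\left(\frac{k^2+k\ln(1/\epsilon)+\ln(1/\delta)}{\epsilon}\right).
\]
The lower bounds hold even for targets in $\near$ and profiles with $\mathrm{poly}(m,1/\epsilon,1/\eta)$ votes.
\end{thm}

The upper bounds follow from Lemma~\ref{lem:one-upper} and Theorem~\ref{thm:ds}. The first lower bound follows from Lemma~\ref{lem:search} and Theorem~\ref{thm:nat}, with the profile of Lemma~\ref{lem:guard} as the further point. Lemma~\ref{lem:log} supplies the additional term for proper learners.

\subsection{Upper-bounding the sample complexity}
\begin{lemma}\label{lem:one-upper}
The proper sample complexity of $\Fone$ is $\mathcal{O}(\epsilon^{-1}(k^2+k\ln(1/\epsilon)+\ln(1/\delta)))$. Furthermore, $D_{DS}(\Fone)\in\mathcal{O}(k^2)$.
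\end{lemma}

\begin{proof}
Consider examples $(P_i,C_i)$ for $i\in[n]$. A {\em decision} for example $i$ is a pair $(S,a)$ with $S\subset C_i$ and $a\in C_i\setminus S$. There are $k2^{k-1}$ decisions, which we number in a way that depends only on $C_i$. With a decision we associate the polyhedron of all rules $f\in\R^k_{\ge0}$ that satisfy
\[
\Delta_f(S,a,P_i)-\Delta_f(S,b,P_i)\ge
\begin{cases}1&\text{if }b\succ a,\\0&\text{if }a\succ b,\end{cases}
\qquad\text{for all }b\in\Sigma\setminus(S\cup\{a\}).
\]
Every rule in this polyhedron chooses $a$ at $S$. A {\em hint} is a subset $J$ of $[n]\times[k2^{k-1}]$ of size at most $k$. There are at most $(en2^k)^k$ hints. Let $h_J$ be the point of minimum Euclidean norm in $\R^k_{\ge0}$ that lies in all polyhedra named by $J$, or zero if there is no such point. Note that $h_J$ depends only on the at most $k$ examples that $J$ refers to.

\begin{claim}\label{claim:hint}
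If the examples are labelled by a member of $\Fone$, then there is a hint $J$ with $h_J^\succ(P_i)=C_i$ for all $i\in[n]$.
\end{claim}
\begin{proof}
Take the $nk$ decisions that the target actually makes. A sufficiently large multiple of its weight vector lies in all their polyhedra. Let $h$ be the point of minimum norm in their intersection. It repeats all these decisions, so it agrees with all examples.

The set $O=\{f\in\R^k_{\ge0}:\|f\|\le\|h\|\}\setminus\{h\}$ is convex, since $h$ is an extreme point of the ball of radius $\|h\|$. It is disjoint from the intersection of the $nk$ polyhedra. By Helly's theorem, some $k+1$ or fewer of these $nk+1$ convex sets have empty intersection, and $O$ must be among them. The others form a hint $J$ with $h_J=h$.
\end{proof}

The learner returns any $h_J$ that agrees with all examples. For a fixed hint, the examples that it does not refer to are independent of $h_J$. Hence, the learner has error more than $\epsilon$ with probability at most $(en2^k)^k(1-\epsilon)^{n-k}$. Using $k\ln n\le\epsilon n/4+k\ln(4k/\epsilon)$, we obtain the first statement.

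Now let $V$ be a pseudo-cube of labellings of $n\ge k$ profiles. For a hint $J$, let $V_J$ consist of those $y\in V$ that are reproduced by the rule $h_J$ computed from $y$. By Claim~\ref{claim:hint}, these sets cover $V$. Partition $V$ according to the labels of the examples that $J$ refers to. Every part has at least $2^{n-k}$ members, and at most one of them is in $V_J$. Thus $|V_J|\le2^{k-n}|V|$. Summing over the hints gives $2^{n-k}\le(en2^k)^k$, and so $n\in\mathcal{O}(k^2)$.
\end{proof}

\subsection{Constructing profiles}
Our constructions control the behaviour of all rules whose first weight is not too small. Call a rule {\em tame} if $w_1>0$ and $w_1+\cdots+w_k\le kw_1$. All rules in $\near$ are tame, and a single example can force a learned rule to be tame as well.

\begin{lemma}\label{lem:guard}
There is a profile $\Gamma$ with $\mathcal{O}(k^2)$ votes such that, under either treatment of ties, all rules in $\near$ give $\Gamma$ the same label, and every rule that gives it this label is tame.
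\end{lemma}
\begin{proof}
Take alternatives $z_1,\ldots,z_{k-1},a,c$. The profile has $k+1$ copies of each vote $\{z_j\}$, $k$ copies of $\{a\}$, and the votes $\{z_1,\ldots,z_{j-1},c\}$ for $j\in[k]$. Under a rule in $\near$, an unelected $z_j$ has gain at least $k+1$, while $a$ and $c$ have gain at most $k$. In the last step, $a$ has gain $k$ and $c$ has gain $\sum_jw_j<k$. So $C=\{z_1,\ldots,z_{k-1},a\}$ is the only winning committee.

Consider any rule with the same label. If $w_1=0$, all gains are initially zero and $c$ can be elected first; under $\succ$, it is. Hence $w_1>0$. A run that ends in $C$ must then elect $a$ last, and comparing $a$ with $c$ in that step gives $kw_1\ge\sum_jw_j$.
\end{proof}

We describe all other profiles in the following way. Given $t\in[k-1]$, put $s=k-t$, set aside {\em anchors} $Z=\{z_1,\ldots,z_s\}$, and let $U=\Sigma\setminus Z$. Note that $|U|=m-k+t$.

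\begin{defn}[program]
A {\em $t$-step program} assigns to every $u\in U$ a linear combination $\lambda(u)$ of $w_1,\ldots,w_{s+1}$. If $t\ge2$, it also assigns to every unordered pair of distinct $u,u'\in U$ a linear combination $\lambda(u,u')$ of the differences $w_j-w_{j+1}$ with $j\in[s+1]$. Coefficients are rational, and unspecified forms are zero. The {\em value} of $u$ at $S\subseteq U\setminus\{u\}$ is $\lambda(u)+\sum_{u'\in S}\lambda(u,u')$.
\end{defn}

In particular, $\varphi_j$ may appear in $\lambda(u)$ if $j\le s$, and in $\lambda(u,u')$ if $j\le s+1$.

\begin{lemma}\label{lem:program}
For every program, there is a profile on which every tame rule behaves as follows. It first elects the anchors. Afterwards, at every set $Z\cup S$ with $S\subseteq U$ and $|S|<t$, the alternatives of maximum gain are exactly those of maximum value at $S$. The number of votes is polynomial in $m$, the common denominator of the coefficients, and their largest absolute value.
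\end{lemma}
\begin{proof}
By scaling, we may assume that the coefficients are integers. Write $Z_j=\{z_1,\ldots,z_j\}$, suppose that all anchors have been elected, and allow negative multiplicities of votes for the moment. The vote $Z_{j-1}\cup\{u\}$ adds $w_j$ to the gain of $u$ and nothing to any other gain. Next, take the votes $Z_{j-1}\cup\{u\}$ and $Z_{j-1}\cup\{u'\}$ with multiplicity $1$ and the vote $Z_{j-1}\cup\{u,u'\}$ with multiplicity $-1$. Together they add $w_j-w_{j+1}$ to the gain of $u$ if $u'$ has been elected, and zero otherwise. The same holds with $u$ and $u'$ exchanged. An integer combination of these two building blocks therefore makes all gains equal to the values.

To remove negative multiplicities, add the same sufficiently large number of copies of every vote $Z_{j-1}\cup T$ with $j\in[s+1]$, $T\subseteq U$, and $1\le|T|\le\min\{2,t\}$. By symmetry, this adds the same amount to the gains of all unelected members of $U$. All votes have at most $k<m$ members.

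Finally, if there are $M$ votes so far, add $kM+1$ copies of $\{z\}$ for each anchor $z$. Under a tame rule, a member of $U$ never has gain more than $kMw_1$, and an unelected anchor always does. So the anchors are elected first, after which the new votes play no role.
\end{proof}

From now on, we identify a program with its profile and describe only the last $t$ steps. In all our programs, the coefficients and their common denominator are bounded by $\mathrm{poly}(m,1/\epsilon,1/\eta)$. Some constructions need exponentially small thresholds. These will be supplied by the weights of the rule, so that they do not enlarge the profile.

\subsection{Lower-bounding the Natarajan dimension}\label{sec:digits}
For $k\ge6$, let $\ell=\lfloor(k-2)/4\rfloor$ and define the forms
\[
\kappa_j=\varphi_{1+j}-\varphi_1\quad\text{and}\quad\theta_i=\varphi_{1+\ell+i}-\varphi_1,\qquad i,j\in[\ell].
\]
They can be used freely in any program with $t\le2\ell+1$ steps, since then $s\ge2\ell+1$. For an integer $R\ge2$ and a matrix $v\in\{0,\ldots,R-1\}^{\ell\times\ell}$, the {\em digit rule} $f_v$ in base $R$ is given by $w_1=\varphi_1=1$,
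\[
\kappa_j=\eta R^{-j},\qquad\theta_i=\sum_{j=1}^{\ell}v_{ij}\kappa_j+\frac{\kappa_\ell}{2},
\]
and $\varphi_j=1$ for $j>2\ell+1$. We have $0<\theta_i<\eta$, and hence $f_v\in\near$.

\begin{lemma}\label{lem:search}
For $3\le k<m$, some set of rules in $\near$ N-shatters $\Omega(k^2)$ profiles, with a unique winning committee for each of these rules and profiles.
\end{lemma}
\begin{proof}
For $k\le5$, one profile suffices. Take the $1$-step program with $\lambda(a)=2w_2-w_1$, $\lambda(c)=0$, and $\lambda(u)=-w_1$ for all other $u$, together with two rules in $\near$ that have $w_2=1/2\pm\eta$.

Let $k\ge6$ and consider the digit rules in base $2$. For $i,j^*\in[\ell]$, we define a program $P_{ij^*}$ with $t=2\ell+1$ steps. As $|U|\ge2\ell+2$, we can name alternatives $x_1,y_1,\ldots,x_\ell,y_\ell,a,c$ in $U$. For $j\in[\ell]$ and $j'<j$, set
\begin{align*}
\lambda(y_j)&=(\ell+3-j)\varphi_1,&\lambda(x_j,y_j)&=-(\ell+3-j)\varphi_1,\\
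\lambda(x_j)&=(\ell+3-j)\varphi_1+\theta_i-\kappa_j,&\lambda(x_{j'},x_j)&=-\kappa_{j'},\\
\lambda(a)&=\lambda(c)=\varphi_1,&\lambda(a,x_{j^*})&=\lambda(c,y_{j^*})=\varphi_1.
\end{align*}
Also set $\lambda(a,c)=-3\varphi_1$, and $\lambda(u)=-\varphi_1$ for all other $u\in U$. Under $f_v$, the terms involving $\theta_i$ and the $\kappa_j$ change any value by at most $\ell\eta<1/4$.

We claim that step $j\in[\ell]$ elects $x_j$ if $v_{ij}=1$ and $y_j$ otherwise. Suppose that this holds for the earlier steps. Up to the small terms, $x_j$ and $y_j$ have value $\ell+3-j$, while every other unelected alternative has value at most $\ell+2-j$. So one of the two is elected. The value of $x_j$ minus that of $y_j$ is
\[
\theta_i-\kappa_j-\sum_{j'<j}v_{ij'}\kappa_{j'}=(v_{ij}-1)\kappa_j+\Big(\sum_{j'>j}v_{ij'}\kappa_{j'}+\frac{\kappa_\ell}{2}\Big).
\]
The last bracket lies strictly between $0$ and $\kappa_j$, which proves the claim.

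After these $\ell$ steps, the unelected member of each pair $\{x_j,y_j\}$ has value in $(-1/4,1/4)$ for as long as it remains unelected. Step $\ell+1$ elects $a$, with value $2$, if $v_{ij^*}=1$, and otherwise it elects $c$. From then on, the other of $a$ and $c$ has value at most $-1$. So the last $\ell$ steps complete the pairs. The unique winning committee consists of $Z$, all $x_j$ and $y_j$, and either $a$ or $c$ according to $v_{ij^*}$. Thus the $\ell^2$ profiles are N-shattered.
\end{proof}

\subsection{A lower bound for proper learners}
The next lemma applies when each profile in a group has a default label, but no acceptable rule can produce all these labels simultaneously.

\begin{lemma}\label{lem:coupon}
Let $Q$ be a set of size $q$, with $2\le q\le1/(32\epsilon)$. Suppose that there are profiles $P_{p,r}$ and labels $Y_{p,r}$ for $p\in[d]$ and $r\in Q$, targets $f_v\in\mathcal{H}$ for $v\in Q^d$, and one or two {\em guard} profiles such that
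\begin{enumerate}
\item all targets agree on the guards, and $f_v(P_{p,r})=Y_{p,r}$ whenever $r\ne v_p$;
\item for every $h\in\mathcal{H}$ that agrees with the targets on the guards and every $p\in[d]$, there is $r\in Q$ with $h(P_{p,r})\ne Y_{p,r}$.
\end{enumerate}
Then every proper learner for $\mathcal{H}$ needs more than $d\ln q/(32\epsilon)$ samples, even for these targets and profiles.
\end{lemma}
\begin{proof}
Choose $v$ uniformly at random and let $f_v$ be the target. Give probability $\alpha=16\epsilon/d$ to each $P_{p,r}$ with $r\ne v_p$. These probabilities sum to at most $1/2$. Divide the rest equally among the guards, so that each has probability at least $1/4>\epsilon$. Suppose that the learner gets $n\le d\ln q/(32\epsilon)=\ln q/(2\alpha)$ samples. We may also reveal their indices to it, and these determine their labels.

Let $Q_p$ be the set of $r\in Q$ for which $(p,r)$ was not drawn. Given the sample, $v$ is uniform on $Q_1\times\cdots\times Q_d$. Given $v$, the events that different indices are drawn are negatively associated \citep{DR98}. Since $(1-\alpha)^n\ge e^{-2\alpha n}\ge1/q$, we obtain
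\[
\Pr[|Q_p|=1]\le\left(1-(1-\alpha)^n\right)^{q-1}\le(1-1/q)^{q-1}\le1/2.
\]
Let $h$ be the output of the learner. If $h$ is correct on the guards, let $r_p$ be the first element of $Q$ provided by the second condition. Otherwise, let $r_p$ be a fixed element of $Q$. Then $\Pr[r_p\ne v_p]\ge\frac12\Pr[|Q_p|\ge2]\ge1/4$. So the number $X$ of indices $p$ with $r_p\ne v_p$ has expectation at least $d/4$. As $X\le d$, we have $X>d/16$ with probability at least $1/5$.

In that event, $h$ either errs on a guard or has error at least $\alpha X>\epsilon$. Therefore, for some $v$, the learner fails with probability at least $1/5>\delta$.
\end{proof}

\begin{lemma}\label{lem:log}
For $3\le k<m$, every proper learner for $\Fone$ or for $\Fall$ needs $\Omega(\epsilon^{-1}k\ln(1/\epsilon))$ samples, even for targets in $\near$.
\end{lemma}
\begin{proof}
Let $q=\lfloor1/(32\epsilon)\rfloor$ and $Q=[q]$, and let $p$ range over the $d=k-2$ indices $2,\ldots,k-1$. Divide $[0,k]$ into $q$ closed intervals using the points
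\[
\tau_{p,0}=0,\qquad\tau_{p,r}=\frac1p+\frac{r\eta}{q}\quad(0<r<q),\qquad\tau_{p,q}=k.
\]
The target $f_v\in\near$ has $w_1=1$, $w_k=1/k$, and $w_p=1/p+(v_p-1/2)\eta/q$. So $w_p$ lies in $[\tau_{p,r-1},\tau_{p,r}]$ only for $r=v_p$. Let $P_{p,r}$ be the $2$-step program with
\[
\lambda(x)=\tau_{p,r-1}w_1-w_p,\qquad\lambda(y)=w_p-\tau_{p,r}w_1,\qquad\lambda(c)=0,\qquad\lambda(x,y)=2k\varphi_1,
\]
and $\lambda(u)=-w_1$ for all other $u$. The default label $Y_{p,r}$ is the single committee $Z\cup\{x,y\}$, and the guard is $\Gamma$.

If $r\ne v_p$, one of $x$ and $y$ has positive value under $f_v$ and is elected. The other then has value at least $-k+2k\varphi_1>0$ and is elected next. This gives the first condition of Lemma~\ref{lem:coupon}.

A rule that is correct on $\Gamma$ is tame, so its ratio $w_p/w_1$ lies in $[\tau_{p,r-1},\tau_{p,r}]$ for some $r$. In $P_{p,r}$, the alternative $c$ then has maximum value in the first step. Thus $c$ belongs to some winning committee, and also to the committee selected under $\succ$. This gives the second condition.
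\end{proof}

\section{Learnability with All Winning Committees}\label{sec:all}
We now turn to the class in which a label is the entire set of winning committees.

\begin{thm}\label{thm:all}
For $3\le k<m$, the sample complexity and the proper sample complexity of $\Fall$ are, respectively,
\[
\Theta\left(\frac{k^2+k\ln m+\ln(1/\delta)}{\epsilon}\right)\quad\text{and}\quad
\Theta\left(\frac{k^2\ln(em/k)+k\ln(1/\epsilon)+\ln(1/\delta)}{\epsilon}\right).
\]
The lower bounds hold even for targets in $\near$ and profiles with $\mathrm{poly}(m,1/\epsilon,1/\eta)$ votes.
\end{thm}

The upper bounds follow from Lemmas~\ref{lem:all-erm} and~\ref{lem:all-ds} and Theorem~\ref{thm:ds}. For the lower bounds, note that $m\le(k+1)(m-k)$, and so $k\ln m\le k^2+k\ln(m-k)$. Hence, Lemmas~\ref{lem:search} and~\ref{lem:mask} give the first lower bound through Theorem~\ref{thm:nat}, again with $\Gamma$ as the further point. For proper learners, Lemma~\ref{lem:log} gives the term $k\ln(1/\epsilon)$. Lemma~\ref{lem:branch} gives the term $k^2\ln(em/k)$ when $k\ge6$ and $m\ge4k$. In the remaining cases, this term is $\mathcal{O}(k^2+k\ln m)$ and is covered by the first lower bound.

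\subsection{Upper-bounding the sample complexity}
\begin{lemma}\label{lem:all-erm}
For any learner that returns a member of $\Fall$ agreeing with its examples, $\mathcal{O}(\epsilon^{-1}(k^2\ln(em/k)+k\ln(1/\epsilon)+\ln(1/\delta)))$ samples suffice.
\end{lemma}
\begin{proof}
The label $f(P)$ is determined by the signs of the forms $\Delta_f(S,a,P)-\Delta_f(S,b,P)$ with $|S|<k$ and $a,b\notin S$. Their number is at most $m^2(em/k)^k\le K$, where $K=(em/k)^{3k}$. By Theorem~\ref{thm:signs}, we can apply Theorem~\ref{thm:erm} with $\Pi(n)=(8enK/k)^k$. The bound follows using $k\ln(n/k)\le\epsilon n/8+k\ln(8/\epsilon)$.
\end{proof}

An improper learner can do better, because far fewer comparisons are needed to decide whether one given committee is winning.

\begin{lemma}\label{lem:all-ds}
$D_{DS}(\Fall)\in\mathcal{O}(k^2+k\ln m)$.
\end{lemma}
\begin{proof}
Let $d$ be the VC dimension of the class of boolean functions that indicate, for a pair $(P,C)$, whether $C\in f(P)$. This indicator is determined by the signs of the forms $\Delta_f(S,a,P)-\Delta_f(S,b,P)$ with $S\subset C$, $a\in C\setminus S$, and $b\notin S$. There are at most $k2^km$ such forms. By Theorem~\ref{thm:signs}, the size $N$ of any shattered set of pairs satisfies $2^N\le(8eN2^km)^k$. Hence $d\in\mathcal{O}(k^2+k\ln m)$.

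Let $V$ be a pseudo-cube of labellings of $P_1,\ldots,P_n$. We show that $n\le2d$. For $i\in[n]$ and a committee $C$, let the variable $x_{i,C}:V\to\{0,1\}$ indicate whether $C$ belongs to the $i$-th label. These variables separate the members of $V$, so their multilinear monomials span $\R^V$.

Any $d+1$ of the variables, say $x_1,\ldots,x_{d+1}$, miss some pattern $b\in\{0,1\}^{d+1}$. So $\prod_j(x_j-1+b_j)$ vanishes on $V$, which expresses $x_1\cdots x_{d+1}$ through monomials of smaller degree. Repeating this reduction, we see that $\R^V$ has a basis consisting of $|V|$ monomials of degree at most $d$.

Fix $i\in[n]$. As $V$ is a pseudo-cube, deleting coordinate $i$ leaves at most $|V|/2$ different vectors. The basis monomials that contain no variable $x_{i,C}$ are linearly independent functions of these vectors, so there are at most $|V|/2$ of them. Thus at least $|V|/2$ basis monomials involve the index $i$. Each monomial involves at most $d$ indices, and therefore $n|V|/2\le d|V|$.
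\end{proof}

\subsection{Lower-bounding the Natarajan dimension}
In the next construction, $c$ competes against many rivals for the last seat. Every committee in which a rival takes that seat is also produced by another run. The label therefore shows whether $c$ lost, but not to whom.

\begin{lemma}\label{lem:mask}
For $3\le k<m$, the rules in $\near$, viewed as members of $\Fall$, N-shatter a set of $\lfloor(k-1)/2\rfloor\cdot(1+\lfloor\log_2(m-k)\rfloor)$ profiles.
\end{lemma}
\begin{proof}
Let $d=\lfloor(k-1)/2\rfloor$, $L=1+\lfloor\log_2(m-k)\rfloor$, and $\gamma=\eta2^{-L-1}$. For $v\in\{0,\ldots,2^L-1\}^d$, define the rule $g_v$ by $w_1=1$,
\[
\varphi_{2i-1}=\frac{1+\gamma v_i}{1+\gamma^2v_i^2},\qquad\varphi_{2i}=\frac{1-\gamma v_i}{1+\gamma^2v_i^2}\qquad(i\in[d]),
\]
and $\varphi_j=1$ for $j>2d$. Since $0\le\gamma v_i<\eta/2$, we have $g_v\in\near$. For $i\in[d]$ and $r\in\{0,\ldots,2^L-1\}$, consider the linear form
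\[
\mu_i(r)=\frac{1-\gamma^2r^2}{2}(\varphi_{2i-1}+\varphi_{2i})+\gamma r(\varphi_{2i-1}-\varphi_{2i}).
\]
Under $g_v$, it evaluates to
\[
\frac{1-\gamma^2r^2+2\gamma^2rv_i}{1+\gamma^2v_i^2}=1-\frac{\gamma^2(r-v_i)^2}{1+\gamma^2v_i^2}.
\]
This equals $1$ if $r=v_i$, and lies in $[3/4,1-\gamma^2/2]$ otherwise.

For $i\in[d]$ and $\beta\in[L]$, we define a $2$-step program $P_{i\beta}$. Write $U=\{a,c\}\cup B$, where $B$ consists of $m-k$ {\em rivals}. Assign a number $r(b)$ to every rival $b$ so that the numbers used are exactly those in $\{0,\ldots,2^L-1\}$ whose $\beta$-th bit is $1$. This is possible because $2^{L-1}\le m-k$. The non-zero forms are
\[
\lambda(c)=(1-\gamma^2/4)w_1-2\varphi_1,\qquad\lambda(a,c)=2\varphi_1,\qquad\lambda(a,b)=\mu_i(r(b))\quad(b\in B).
\]
They are admissible, since $s=k-2\ge1$ and $2d\le s+1$.

Consider the runs of $g_v$. In the first step, $a$ and all rivals are tied at value $0$, and $c$ has negative value. After a rival $b$, only $a$ has positive value. So all committees in $W=\{Z\cup\{a,b\}:b\in B\}$ are winning, whatever $v$ is. After $a$, the value of $c$ is $1-\gamma^2/4$. This is the maximum if and only if no rival has $r(b)=v_i$. Hence,
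\[
g_v(P_{i\beta})=\begin{cases}W&\text{if the $\beta$-th bit of $v_i$ is }1,\\W\cup\{Z\cup\{a,c\}\}&\text{otherwise.}\end{cases}
\]
The $dL$ profiles are thus N-shattered.
\end{proof}

\subsection{A lower bound for proper learners}
\begin{lemma}\label{lem:branch}
For $k\ge6$ and $m\ge4k$, every proper learner for $\Fall$ needs $\Omega(\epsilon^{-1}k^2\ln(m/k))$ samples, even for targets in $\near$.
\end{lemma}
\begin{proof}
Let $L=\lfloor\log_2(m/k)\rfloor$ and $R=2^L$. The targets are the digit rules $f_v$ in base $R$ from Section~\ref{sec:digits}. We regard $v$ as a string of $d=\ell^2L$ bits, where position $p=(i,j^*,\beta)$ holds the $\beta$-th bit of $v_{ij^*}$. We will apply Lemma~\ref{lem:coupon} with $Q=\{0,1\}$.

Our profiles take their thresholds from the weights, so the guards must force the learner to use the same thresholds as the targets. Call a rule {\em calibrated} if it is tame and, when scaled to have $w_1=1$, satisfies $\varphi_1=1$, $\kappa_j=\eta R^{-j}$, and $0<\theta_i<\eta$ for all $i,j\in[\ell]$. All targets are calibrated.

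\begin{claim}\label{claim:calibrated}
There is a profile $\Gamma'$ on which all targets agree, such that every tame rule that agrees with them on $\Gamma'$ is calibrated.
\end{claim}
\begin{proof}
We use a $1$-step program, for which $|U|=m-k+1\ge3\ell+2$. Assign the forms
\[
0,\qquad\varphi_1-w_1,\qquad R\kappa_1-\eta w_1,\qquad R\kappa_{j+1}-\kappa_j\quad(j\in[\ell-1])
\]
to $\ell+2$ alternatives. Assign the forms $-\theta_i$ and $\theta_i-\eta w_1$ for $i\in[\ell]$ to $2\ell$ further alternatives, and $-w_1$ to the rest. A tame rule is calibrated if and only if the first $\ell+2$ forms vanish and all others are negative. Equivalently, the first $\ell+2$ alternatives are exactly those that can take the last seat.
\end{proof}

The guards are $\Gamma$ and $\Gamma'$. For a position $p=(i,j^*,\beta)$ and $r\in\{0,1\}$, we now define a program $P_{p,r}$ with $t=\ell+2\le2\ell+1$ steps. Let $G_j=\{0,\ldots,R-1\}$ for $j\in[\ell]\setminus\{j^*\}$, and let $G_{j^*}$ consist of those digits in $\{0,\ldots,R-1\}$ whose $\beta$-th bit is $r$. We use alternatives $x,y,c$ and, for each $j\in[\ell]$, a {\em group} of alternatives $a_{j,g}$ with $g\in G_j$. There is room for them, since $\ell R\le m/4$ and $|U|\ge3m/4+3$. Set
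\begin{align*}
\lambda(a_{j,g})&=2\varphi_1,&\lambda(a_{j,g},a_{j,g'})&=-4\varphi_1\quad(g\ne g'),\\
\lambda(x)&=-\theta_i,&\lambda(x,a_{j,g})&=g\kappa_j,\\
\lambda(y)&=\theta_i-\kappa_\ell,&\lambda(y,a_{j,g})&=-g\kappa_j,\\
\lambda(c)&=0,&\lambda(x,y)&=\varphi_1,
\end{align*}
and $\lambda(u)=-2\varphi_1$ for all other $u$. The default label $Y_{p,r}$ is the set of all committees that consist of $Z$, $x$, $y$, and one member of each group.

\begin{claim}\label{claim:intervals}
A calibrated rule with $w_1=1$ gives $P_{p,r}$ the label $Y_{p,r}$ if and only if $\theta_i$ lies in none of the intervals
\[
I(g_1,\ldots,g_\ell)=\Big[\sum_{j}g_j\kappa_j,\ \sum_{j}g_j\kappa_j+\kappa_\ell\Big],\qquad(g_1,\ldots,g_\ell)\in G_1\times\cdots\times G_\ell.
\]
\end{claim}
\begin{proof}
As long as only members of distinct groups have been elected, the values of $x$, $y$, and $c$ lie in $[-\eta,\eta]$. A group member has value $2$ if its group is not yet represented, and $-2$ otherwise. So the first $\ell$ steps elect one member $a_{j,g_j}$ of each group, and every such choice occurs in some run.

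Put $A=\sum_jg_j\kappa_j$. At this point, $x$, $y$, and $c$ have values $A-\theta_i$, $\theta_i-A-\kappa_\ell$, and $0$, and all other values are $-2$. If $\theta_i\in[A,A+\kappa_\ell]$, then $c$ can be elected, and the label is not $Y_{p,r}$. Otherwise, one of $x$ and $y$ has positive value and is elected. The other then has value at least $1-\eta$ and is the only alternative with positive value. So the committee is completed by $x$ and $y$, on whichever side of the interval $\theta_i$ lies.
\end{proof}

For the target $f_v$, the number $\theta_i$ is the midpoint of $I(v_{i1},\ldots,v_{i\ell})$ and belongs to no other interval of this form. If $r\ne v_p$, then $v_{ij^*}\notin G_{j^*}$, and Claim~\ref{claim:intervals} gives $f_v(P_{p,r})=Y_{p,r}$. This is the first condition of Lemma~\ref{lem:coupon}.

A rule that is correct on both guards is calibrated, by Lemma~\ref{lem:guard} and Claim~\ref{claim:calibrated}. The intervals of $P_{p,0}$ and $P_{p,1}$ together cover $[0,\eta]$, so one of them contains its $\theta_i$. By Claim~\ref{claim:intervals}, the second condition holds as well. We conclude that more than $\ell^2L\ln2/(32\epsilon)$ samples are needed.
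\end{proof}

\section{An Unbounded Number of Alternatives}\label{sec:unbounded}
A sequential Thiele rule for $k$ seats applies to elections of any size. Suppose now that every profile comes with its own finite set of more than $k$ alternatives and, if ties are broken, its own order $\succ$. We call a class {\em PAC-learnable} if its sample complexity over this larger domain is finite for all $\epsilon$ and $\delta$.

\begin{thm}\label{thm:unbounded}
Let $k\ge2$ and let the number of alternatives be unrestricted. With fixed tie-breaking, sequential Thiele rules are properly PAC-learnable. If all winning committees are returned, they are properly PAC-learnable for $k=2$, and not PAC-learnable by any learner for $k\ge3$.
\end{thm}
\begin{proof}
The proof of Lemma~\ref{lem:one-upper} does not need a common set of alternatives, which gives the first statement. For $k\ge3$, the lower bound of Theorem~\ref{thm:all} tends to infinity with $m$. It remains to consider $k=2$.

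Up to scaling, all but three rules have weights $(1,x)$ with $x$ in one of the two ranges $[0,1)$ and $(1,\infty)$. Fix a range and a profile. Let $N(b)$ and $N(a,b)$ count the votes that contain $b$ and $\{a,b\}$, respectively, and let $T$ be the set of maximizers of $N(b)$. A run first elects some $a\in T$. It then elects a member of the set $M_a(x)$ of alternatives $b\ne a$ that maximize $N(b)-(1-x)N(a,b)$.

Suppose that $x<x'$ in our range give the same label. We claim that $M_a(x)$ and $M_a(x')$ intersect for every $a\in T$. If one of these sets contains some $b\notin T$, then $\{a,b\}$ is winning under both rules. It can only arise by electing $a$ first, so $b$ lies in both sets. Otherwise, both sets consist of the members $b$ of $T\setminus\{a\}$ that minimize $N(a,b)$ (in the first range) or maximize it (in the second). This proves the claim.

Since gains are affine in $x$, it follows that $M_a(x'')=M_a(x)\cap M_a(x')$ for all $x''\in(x,x')$. So the label is constant on $(x,x')$. Consequently, if three points of the range have the same label, then so do all points between them. The set of points with a given label is therefore an interval or has at most two members.

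On any $n$ profiles, the rules thus have only $\mathcal{O}(n)$ patterns of agreement with the target. By Theorem~\ref{thm:erm}, returning any rule that agrees with the examples is a successful proper learner.
\end{proof}

\section{Concluding Remarks}\label{sec:conclusion}
We determined the sample complexity of sequential Thiele rules in terms of all four parameters $k$, $m$, $\epsilon$, and $\delta$. Along the way, we found that their Natarajan and DS dimensions are both $\Theta(k^2)$ with fixed tie-breaking, and both $\Theta(k^2+k\ln m)$ without it, for $k\ge3$. The results also suggest how training data should be collected. If ties are broken and the order of election is recorded, each example defines a single polyhedron in the proof of Lemma~\ref{lem:one-upper}. A hint then only has to name $k$ examples, and the same proof gives a bound of $\mathcal{O}(\epsilon^{-1}(k\ln(1/\epsilon)+\ln(1/\delta)))$.

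Our lower bounds concern worst-case distributions, and those that grow with $m$ rely on exact ties. It would be interesting to know whether the quadratic term persists under natural random models of approval ballots, and whether reverse sequential Thiele rules behave in the same way.

\end{document}
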